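\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Linear Regression Without a Variance or a Design Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression in $\R^d$ when the noise has conditional $\alpha$-moment at most $\nu$, for some $\alpha\in(1,2]$. Let $q=\alpha/(\alpha-1)$. Tajdini, Lee, Scarlett and Jamieson obtained the rate $\nu^{1/\alpha}((d+\log(1/\delta))/n)^{1/q}$ in the $L_2$ prediction norm, for covariates with finite kurtosis $K_4$. We remove the assumption on the covariates and raise the exponent of the loss from $2$ to $q$. For every covariate distribution, our estimator satisfies
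\[
\E_x\min\left\{\frac{|x^\top(\widehat\theta-\theta^*)|}{\nu^{1/\alpha}},1\right\}^{q}\lesssim_\alpha\frac{d+\log(1/\delta)}{n}
\]
with probability at least $1-\delta$. A matching lower bound holds for each individual design that is not almost entirely supported on a hyperplane. As consequences, the earlier rate holds in $L_p$ for every $p\in[2,q]$, above a sample-size threshold, with only $p$ moments of the covariates and no knowledge of $\alpha$ or $\nu$. Under finite kurtosis, the $L_2$ rate holds from the optimal sample size $n\gtrsim K_4(d+\log(1/\delta))$. For covariates with tail index $\kappa<q$, the minimax exponent improves from $1/q$ to $1/\kappa$. The main tool is a local entropy bound for clipped linear functions that is linear in $d$ under every distribution. The results are statistical, and we do not give an efficient algorithm.
\end{abstract}

\section{Introduction}

A mean can be estimated with exponentially small failure probability from very few moments. This is true under a finite variance \citep{catoni,lm-mean}, and it remains true, at a slower rate, when only a moment of order $\alpha\in(1,2)$ exists \citep{devroye,ctbj}. In linear regression there is a second distribution to deal with, that of the covariates. Existing optimal bounds for estimating the regression vector restrict it through a tail, moment or small-ball condition. This paper determines what can be achieved with no such restriction. We use the model of \citet{tlsj}.

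\begin{assumption}[Weak-moment linear model]\label{as:model}
The samples are $n$ independent copies of $(x,y)\in\R^d\times\R$, where
\[
y=x^\top\theta^*+\varepsilon,\qquad \E[\varepsilon\mid x]=0,\qquad \E[|\varepsilon|^\alpha\mid x]\le\nu,
\]
with $\theta^*\in\R^d$, $1<\alpha\le2$ and $\nu>0$.
\end{assumption}

Throughout, $\delta$ is the failure probability, logarithms are natural, and
\[
\sigma=\nu^{1/\alpha},\qquad q=\frac{\alpha}{\alpha-1}\ge 2,\qquad L=\log(1/\delta).
\]
We write $\E_x$, $\Pr_x$ and $\|\cdot\|_{L_p}$ for expectations, probabilities and norms over a fresh covariate. When they exist, $\Sigma=\E[xx^\top]$, $\|v\|_\Sigma=\|x^\top v\|_{L_2}$ and $K_4=\sup_{\|v\|_\Sigma=1}\E(x^\top v)^4$. The letter $C$ denotes an absolute constant that may change between occurrences.

The main result of \citet[Theorem~1 and Corollary~1]{tlsj} is an estimator that uses neither $\alpha$ nor $\nu$ and satisfies
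\begin{equation}\label{eq:old}
\|\widehat\theta-\theta^*\|_\Sigma\lesssim_\alpha\sigma\left(\frac{d+L}{n}\right)^{1/q}.
\end{equation}
It requires $K_4<\infty$ and a sample size of order at least $K_4^{\max\{3,1+q/2\}}(d+L)\log((d+L)/\delta)$. Their lower bound shows that \eqref{eq:old} is sharp for particular designs. They ask whether the fourth moment is needed, and whether a factor $\log(n/d)$ can be removed from their companion bound for prediction.

There is a reason to expect more than \eqref{eq:old}. When $\sigma=1$, a shift of the mean by a small amount $u$ can be hidden in an event of probability about $|u|^q$, and in no smaller event. The information in one sample about a displacement $v$ of the parameter should therefore be of order $\E\min\{|x^\top v|,1\}^q$. This quantity involves the $q$-th power rather than the square, and it is finite for every design. This leads to the following question.

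\begin{center}
\emph{Can $\theta^*$ be estimated to accuracy $(d+L)/n$ in this information distance,\\ whatever the distribution of the covariates?}
\end{center}

We show that it can, and that no nondegenerate design permits a better accuracy.

\begin{proposition}[Informal]
There is an estimator, using neither $\nu$ nor the law of $x$, such that for every design, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro-main}
\E_x\min\{|x^\top(\widehat\theta-\theta^*)|/\sigma,\,1\}^q\lesssim_\alpha\frac{d+L}{n}.
\end{equation}
This is minimax optimal for each fixed design that gives mass at least $(d+L)/n$ to the complement of every hyperplane through the origin.
\end{proposition}

Some truncation in \eqref{eq:intro-main} is unavoidable, because a rare direction may be absent from the sample. It can be dropped once events of probability of order $(d+L)/n$ carry little of the norm.

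\begin{proposition}[Informal]
For each $p\ge2$ there is an estimator, using neither $\alpha$ nor $\nu$, with the following property. If $p\le q$, $\E\|x\|_2^p<\infty$ and $n$ exceeds an explicit threshold, then with probability at least $1-\delta$,
\begin{equation}\label{eq:intro-lp}
\|x^\top(\widehat\theta-\theta^*)\|_{L_p}\le C\sigma\left(\frac{d+L}{n}\right)^{1/q}.
\end{equation}
For $p=2$, the threshold is at most $CK_4(d+L)$.
\end{proposition}

For $p>2$, the bound \eqref{eq:intro-lp} does not follow from \eqref{eq:old}. The ratio of the two norms reaches $d^{1/2-1/p}$ when $x$ is a random basis vector, and it is unbounded over all designs.

\paragraph{Contributions.}
\begin{itemize}
\item We prove an estimation bound with no assumption on the covariates (Theorem~\ref{thm:main}). It contains \eqref{eq:intro-main} and \eqref{eq:intro-lp}, and it tolerates adversarial corruption of covariates and responses.
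\item We answer both questions of \citet{tlsj}. Two moments of the covariates suffice for \eqref{eq:old}, and with four moments the sample-size threshold falls to its optimal order (Corollary~\ref{cor:lp}). The factor $\log(n/d)$ in their prediction bound can be removed (Corollary~\ref{cor:pred}).
\item We prove a lower bound for each fixed nondegenerate design (Theorem~\ref{thm:lower}). Together, the two theorems give the minimax rate for covariates with polynomial tails, which can be polynomially faster than \eqref{eq:old} even when $K_4$ is constant (Corollary~\ref{cor:tails}).
\item We show that the range $p\le q$ in \eqref{eq:intro-lp} cannot be extended, and that an adaptive estimator must depend on $p$ (Remark~\ref{rem:range} and Proposition~\ref{prop:adapt}).
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\caption{Guarantees at the rate $\sigma((d+L)/n)^{1/q}$ for $\alpha<2$. Constants depending on $\alpha$ or $p$ are omitted. The quantity $\eta_p>0$ is defined before Corollary~\ref{cor:lp}.}
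\begin{tabular}{@{}llll@{}}
\toprule
Work & Covariates & Loss & Sample size\\
\midrule
\citet{sun} & sub-Gaussian & $L_2$ & $d+L$\\
\citet{tlsj} & 4th moment & $L_2$ & at least $K_4^{\max\{3,1+q/2\}}(d+L)\log\frac{d+L}{\delta}$\\
\midrule
This paper & 4th moment & $L_2$ & $K_4(d+L)$\\
 & $p$-th moment & $L_p$, $2\le p\le q$ & $(d+L)/\eta_p$\\
 & arbitrary & truncated $L_p$, $2\le p\le q$ & any\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Heavy-tailed regression.}
For $\alpha<2$, the closest results are those of \citet{tlsj} and, for sub-Gaussian covariates, \citet{sun}. Under a finite variance, min-max and tournament procedures attain the sub-Gaussian rate under moment or small-ball conditions \citep{ac,lm-tour,ll,or}. \citet{eme} obtain an absolute constant under a fourth moment. For $\alpha=2$, their sample-size condition is not comparable with ours, and it is milder for some designs. They also study $p$-th power errors, but with more than two noise moments. \citet{lineykov} treat star-shaped classes under finite variance and a Bernstein condition on the design. \citet{mvz} allow arbitrary covariates, with a bound on $\E[y^2\mid x]$ and a nonlinear predictor. Their result also covers misspecified models, which we do not consider. That covariates of infinite variance can speed up M-estimation is known \citep{dkl,adls}. Corollary~\ref{cor:tails} places the transition, under Assumption~\ref{as:model}, at tail index $q$.

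\paragraph{Techniques.}
Building estimators from tests and local entropy goes back to \citet{lecam} and \citet{birge}. Our estimator checks the residuals against every direction, as do projection estimators and regression depth \citep{my,rh}. Its weights come from the duality map of $L_p$, which \citet{baraud} uses for density estimation. The entropy bound uses Lewis weights \citep{lewis,cp}, the leave-one-out analysis of uniform sampling of \citet{clmmps}, the sampling argument of \citet{cs}, and the extraction argument of \citet{dudley}. We count sets by giving a random process that outputs each of them with large probability, as in the bounds on cuts and codewords of \citet{karger} and \citet{kps}. The lower bound uses rare nonzero responses, following \citet{devroye} and \citet{tlsj}.

\section{A Design-Free Estimator}

\subsection{Estimation Under Arbitrary Covariates}

Fix $p\in[2,\infty)$, and define
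\[
\clip(u)=\max\{-1,\min\{1,u\}\},\qquad
\phi(u)=|\clip(u)|^p,\qquad
\psi(u)=\sign(u)|\clip(u)|^{p-1}.
\]
Note that $u\psi(u)\ge\phi(u)$. For an integer $m\ge1$ and $z\in\R^n$, let
\begin{equation}\label{eq:R}
R_m(z)=\min_{S\subseteq[n],\,|S|\le m}\ \max\Big\{\max_{i\notin S}|z_i|,\ \frac1m\Big|\sum_{i\notin S}z_i\Big|\Big\},
\end{equation}
where an empty maximum is zero.

\begin{algorithm}[ht]
\caption{Regression with Clipped Instruments}\label{alg:main}
\DontPrintSemicolon
\KwIn{Samples $\{(x_i,y_i)\}_{i=1}^n$, loss exponent $p\ge2$, trimming level $m$}
\KwOut{Estimator $\widehat\theta$}
$\mathcal V\leftarrow\{v\in\R^d:\sum_{i=1}^n\phi(x_i^\top v)\le4m\}$\;
$\Lambda(\theta)\leftarrow\sup_{v\in\mathcal V}R_m\Big(\big(\psi(x_i^\top v)(y_i-x_i^\top\theta)\big)_{i=1}^n\Big)$\;
\Return{a minimizer $\widehat\theta$ of $\Lambda$}\;
\end{algorithm}

A minimizer exists (Appendix~\ref{app:exist}), and our analysis covers all minimizers on a single event. The procedure has three components.
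\begin{itemize}
\item \textbf{Instruments.} Each direction $v$ gives a bounded weight $\psi(x^\top v)$. This weight is uncorrelated with the noise and aligned with an error in direction $v$. Because it is bounded, no moment of $x$ enters.
\item \textbf{Normalization.} The set $\mathcal V$ limits the total size of the weights. It depends only on the covariates.
\item \textbf{Trimming.} The statistic $R_m$ discards up to $m$ weighted residuals, chosen separately for each direction. It is positively homogeneous, so no noise scale has to be supplied.
\end{itemize}

\begin{theorem}[Design-free estimation]\label{thm:main}
There is an absolute constant $A_0\ge1$ such that the following holds. Let $p\ge2$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:m}
m\ge A_0\,(dp\log p+L).
\end{equation}
Suppose that Assumption~\ref{as:model} holds, with any distribution of $x$. An adversary may inspect the samples and replace up to $m/2$ of them. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
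\begin{equation}\label{eq:main}
\E_x\min\left\{\frac{|x^\top(\widehat\theta-\theta^*)|}{\tau},1\right\}^p\le\frac{5m}{n},
\qquad\text{where}\quad
\tau=200\,\sigma\left(\frac nm\right)^{\max\{\frac1p-\frac1q,\,0\}}.
\end{equation}
In particular, $\Pr_x(|x^\top(\widehat\theta-\theta^*)|>\tau)\le5m/n$.
\end{theorem}

In all corollaries, the data are uncorrupted and $m$ is the smallest integer satisfying \eqref{eq:m}. The choice $p=q$ gives $\tau=200\sigma$, and hence \eqref{eq:intro-main}.

To remove the truncation, suppose that $\E\|x\|_2^p<\infty$. Let $\eta_p$ be the supremum of all $\eta\in[0,1]$ such that
\[
\E\big[|x^\top v|^p\mathbf 1\{x\in A\}\big]\le\tfrac12\E|x^\top v|^p
\qquad\text{for all $v\in\R^d$ and all Borel $A$ with $\Pr(x\in A)\le\eta$.}
\]

\begin{corollary}[Untruncated norms]\label{cor:lp}
Suppose that Assumption~\ref{as:model} holds, $2\le p\le q$ and $\E\|x\|_2^p<\infty$. Then $\eta_p>0$. If $n>5m/\eta_p$, then with probability at least $1-\delta$,
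\[
\|x^\top(\widehat\theta-\theta^*)\|_{L_p}\le640\,\sigma\left(\frac mn\right)^{1/q}\le C\nu^{1/\alpha}\left(\frac{d+L}{n}\right)^{\frac{\alpha-1}{\alpha}}.
\]
If $K_4<\infty$, then $\eta_2\ge1/(4K_4)$, so for $p=2$ it suffices that $n\ge CK_4(d+L)$.
\end{corollary}

\begin{remark}[Tuning]
With $p=2$, the algorithm needs only $\delta$, and the guarantee holds for every $\alpha\in(1,2]$. A larger $p$ gives a stronger norm, with adaptation over all $\alpha\le p/(p-1)$ and all $\nu$.
\end{remark}

\begin{remark}[Computation]
We know of no polynomial-time implementation of Algorithm~\ref{alg:main}. The fourth-moment estimator of \citet{tlsj} is not efficient either. Their reduction does give an efficient estimator under stronger design conditions, and our results do not replace that one.
\end{remark}

\subsection{Prediction Under a Raw Response Moment}

If the response itself has a bounded moment, the truncation can be moved from the loss to the predictor. Compute $\widehat\theta$ from $n$ samples. Let $\widehat b$ be the $(10m)$-th largest value of $|x_i^\top\widehat\theta|$ among $n$ further samples, with $\widehat b=0$ if $n<20m$. Let $\widehat h(x)$ be the projection of $x^\top\widehat\theta$ onto $[-\widehat b,\widehat b]$.

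\begin{corollary}[Distribution-free prediction]\label{cor:pred}
Suppose that $\E[y\mid x]=x^\top\theta^*$ and $\E[|y|^\alpha\mid x]\le\nu$. For every distribution of $x$, every $n$ and every $p\in[2,q]$, with probability at least $1-2\delta$,
\[
\|\widehat h(x)-x^\top\theta^*\|_{L_p}\le C\nu^{1/\alpha}\left(\frac{d+L}{n}\right)^{\frac{\alpha-1}{\alpha}}.
\]
\end{corollary}

Under the same assumptions, \citet[Corollary~2]{tlsj} treat $p=2$, with $d\log(n/d)$ in place of $d$.

\subsection{Proofs}

The proof rests on three lemmas, each of which is used to prove the next. They are established in Appendices~\ref{app:count}--\ref{app:dev}. The first counts the sets of points at which a linear function can be clipped. The Sauer--Shelah bound for this count grows like $(N/d)^d$, whereas ours does not depend on $N$.

\begin{lemma}[Counting clipped sets]\label{lem:count}
Let $x_1,\dots,x_N\in\R^d$, with repetitions allowed, and let $s\ge d$. As $v$ ranges over the vectors with $\sum_i\phi(x_i^\top v)\le s$, the set $T^+(v)=\{i:x_i^\top v\ge1\}$ takes at most $e^{22pd}(s/d)^d$ values.
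\end{lemma}

\begin{lemma}[Local entropy]\label{lem:entropy}
Let $\mu$ be a finite measure on $\R^d$ with finite support, and let $r>0$ and $\eta\in(0,1]$. Suppose that $M$ functions of the form $x\mapsto\clip(x^\top v)$ have $L_p(\mu)$ norms at most $r$ and pairwise $L_p(\mu)$ distances at least $\eta r$. Then $\log M\le Cpd\log(2/\eta)$.
\end{lemma}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $(a_i,x_i)_{i=1}^n$ be independent copies of $(a,x)\in[0,1]\times\R^d$. Write $f_v=a\clip(x^\top v)$ and $f_{v,i}=a_i\clip(x_i^\top v)$. Let $\mathcal B\subseteq\R^d$ be a deterministic set on which $n\E|f_v|^p\le5m$, and let $h\in\{\phi,\psi\}$. If \eqref{eq:m} holds with a large enough absolute constant $A_0$, then with probability at least $1-\delta/3$,
\[
\sup_{v\in\mathcal B}\Big|\sum_{i=1}^nh(f_{v,i})-n\E h(f_v)\Big|\le\frac m4.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
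Let $p'=p/(p-1)$. If $p>q$, then $p'<\alpha$, and Jensen's inequality gives $\E[|\varepsilon|^{p'}\mid x]\le\sigma^{p'}$. Replacing $\alpha$ by $p'$ then changes neither $\sigma$ nor $\tau$. We may therefore assume that $p\le q$, that is, $\alpha\le p'$. Set
\[
\gamma=\frac mn,\qquad t=\frac\tau5=40\sigma\gamma^{\frac1{p'}-\frac1\alpha},\qquad
\mathcal B=\{v:\E\phi(x^\top v)\le5\gamma\}.
\]
We must show that $(\widehat\theta-\theta^*)/\tau\in\mathcal B$. Write $(x_i,y_i)$ for the original samples and $(\widetilde x_i,\widetilde y_i)$ for those given to the algorithm.

\emph{Step 1: $\mathcal V\subseteq\mathcal B$.}
Apply Lemma~\ref{lem:dev} with $a=1$ and $h=\phi$, and work on the resulting event. If $v\notin\mathcal B$, then by continuity $n\E\phi(cx^\top v)=5m$ for some $c\in(0,1)$. Since $\phi\in[0,1]$ is nondecreasing in the absolute value of its argument,
\[
\sum_i\phi(\widetilde x_i^\top v)\ge\sum_i\phi(cx_i^\top v)-\frac m2\ge5m-\frac m4-\frac m2>4m.
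\]
Hence $v\notin\mathcal V$.

\emph{Step 2: $\Lambda(\theta^*)\le2t$.}
For $v\in\mathcal B$, let $\xi_v=\psi(x^\top v)\varepsilon/t$. Then $\E\xi_v=0$. Using $|\psi|^{p'}=\phi$ and Jensen's inequality,
\[
\E|\xi_v|^\alpha\le(\sigma/t)^\alpha\,\E|\psi(x^\top v)|^\alpha
\le40^{-\alpha}\gamma^{1-\alpha/p'}(5\gamma)^{\alpha/p'}\le\frac\gamma8.
\]
Both $|\clip(u)|^{p'}$ and $|\clip(u)-u|$ are at most $|u|^\alpha$. Therefore
\begin{equation}\label{eq:means}
\E|\clip(\xi_v)|^{p'}\le\frac\gamma8,\qquad|\E\clip(\xi_v)|\le\frac\gamma8.
\end{equation}
We now absorb the noise into the covariate. Define
\[
\zeta=|\varepsilon/t|^{1/(p-1)},\qquad a=\min\{\zeta,1\},\qquad
\bar x=\sign(\varepsilon)\max\{\zeta,1\}\,x,\qquad f_v=a\clip(\bar x^\top v).
\]
Then $|f_v|=\min\{1,\zeta,\zeta|x^\top v|\}$, and $f_v$ has the sign of $\xi_v$. It follows that
\[
\psi(f_v)=\clip(\xi_v),\qquad\phi(f_v)=|f_v|^p=|\clip(\xi_v)|^{p'}.
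\]
By \eqref{eq:means}, Lemma~\ref{lem:dev} applies to $(a,\bar x)$ and $\mathcal B$, with both choices of $h$. Thus, with probability at least $1-2\delta/3$, every $v\in\mathcal B$ satisfies
\begin{equation}\label{eq:noise}
\sum_i|\clip(\xi_{v,i})|^{p'}\le\frac m2,\qquad\Big|\sum_i\clip(\xi_{v,i})\Big|\le\frac m2.
\end{equation}
Work on this event as well. Fix $v\in\mathcal V\subseteq\mathcal B$. Let $S$ consist of the corrupted indices and those with $|\xi_{v,i}|\ge1$. By \eqref{eq:noise}, $|S|\le m$. For $i\notin S$, the weighted residual $\psi(\widetilde x_i^\top v)(\widetilde y_i-\widetilde x_i^\top\theta^*)$ equals $t\clip(\xi_{v,i})$. These residuals are bounded by $t$, and their sum is at most $t(m/2+m)$ in absolute value. Hence $\Lambda(\theta^*)\le2t$.

\emph{Step 3: a small score forces a small error.}
Let $\Delta=\widehat\theta-\theta^*$, and suppose that $\Delta/\tau\notin\mathcal V$. By continuity, there is $s>\tau$ such that $v=\Delta/s$ satisfies $\sum_i\phi(\widetilde x_i^\top v)=4m$. In particular $v\in\mathcal V$. Let $z$ and $z'$ be the vectors of residuals at $\theta^*$ and $\widehat\theta$, weighted by $\psi(\widetilde x_i^\top v)$. Then
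\[
z_i-z_i'=s\,\psi(\widetilde x_i^\top v)\,\widetilde x_i^\top v\ge s\,\phi(\widetilde x_i^\top v).
\]
Since $\Lambda(\widehat\theta)\le\Lambda(\theta^*)\le2t$, both $R_m(z)$ and $R_m(z')$ are at most $2t$. Let $U$ be the union of the two optimal sets in \eqref{eq:R}. Passing from either set to $U$ removes at most $m$ more terms, each bounded by $2t$. So the sums of $z_i$ and of $z_i'$ over $i\notin U$ are each at most $4mt$ in absolute value. As $|U|\le2m$,
\[
2ms\le s\sum_{i\notin U}\phi(\widetilde x_i^\top v)\le\sum_{i\notin U}(z_i-z_i')\le8mt.
\]
This gives $s\le4t<\tau$, a contradiction. Hence $\Delta/\tau\in\mathcal V\subseteq\mathcal B$. The three events used depend only on the original samples, and they hold together with probability at least $1-\delta$.
\end{proof}

The corollaries are proved in Appendix~\ref{app:cor}.

\section{Lower Bounds}

The next theorem holds for each design separately. The estimator may know the design, $\alpha$ and $\nu$, and there is no corruption.

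\begin{theorem}[Lower bound for every nondegenerate design]\label{thm:lower}
For each $\alpha\in(1,2]$ there is $c_\alpha>0$ such that the following holds. Let $\nu>0$ and $\delta\in(0,1/4)$, and let $P_X$ be any distribution on $\R^d$ with
\begin{equation}\label{eq:nondeg}
\Pr(x^\top v\ne0)\ge\frac{d+L}{n}\qquad\text{for all }v\ne0.
\end{equation}
For every estimator $\widehat\theta$, there is a distribution with covariate law $P_X$, satisfying Assumption~\ref{as:model}, under which
\[
\Pr\left(\E_x\min\{|x^\top(\widehat\theta-\theta^*)|/\sigma,1\}^q\ge c_\alpha\frac{d+L}{n}\right)>\delta.
\]
\end{theorem}

For a design with a density, \eqref{eq:nondeg} says only that $n\ge d+L$.

\begin{proof}[Proof sketch]
Take $\sigma=1$. The response is zero except with probability about $\min\{|x^\top\theta|,1\}^q$. Two parameters then give the term $L/n$. For the term $d/n$, we use a Gaussian prior fitted to the design. Its covariance makes the expected number of nonzero responses a small multiple of $d$, and makes the directions that contribute to the loss isotropic. Revealing $x^\top\theta$ at the nonzero responses leaves half of the dimensions undetermined, and the locations of those responses carry little information. Appendix~\ref{app:lower} gives the full proof.
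\end{proof}

\begin{corollary}[Heavy-tailed covariates give faster rates]\label{cor:tails}
Let $0<\kappa<q$ and $\delta\in(0,1/4)$. Suppose that, for some norm $\|\cdot\|$ and constants $c_0,C_0>0$,
\[
c_0u^{-\kappa}\le\Pr(|x^\top v|>u\|v\|)\le C_0u^{-\kappa}\qquad\text{for all }u\ge1\text{ and }v\ne0.
\]
Take $p=q$ and $n>5m/c_0$. For this design, the minimax $(1-\delta)$-quantile of $\|\widehat\theta-\theta^*\|$ under Assumption~\ref{as:model} is
\[
\sigma\left(\frac{d+L}{n}\right)^{1/\kappa}
\]
up to constants depending only on $\alpha,\kappa,c_0,C_0$. Algorithm~\ref{alg:main} attains it.
\end{corollary}

For example, the multivariate Student distribution with five degrees of freedom has $\kappa=5$ and $K_4=9$. With $\|\cdot\|=\|\cdot\|_\Sigma$, the constants $c_0$ and $C_0$ do not depend on $d$. At $\alpha=1.1$, the bound \eqref{eq:old} has exponent $1/11$, while the minimax exponent is $1/5$.

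\begin{remark}[The range of norms]\label{rem:range}
Let $d=1$ and $x\sim\mathrm{Bernoulli}(\pi)$. For all $n\ge(1+L)/\pi$, Theorem~\ref{thm:lower} forces an $L_p$ error of at least $\pi^{1/p-1/q}\sigma(c_\alpha(1+L)/n)^{1/q}$. For $p>q$, the first factor is unbounded as $\pi\to0$. So \eqref{eq:intro-lp} fails for $p>q$, however large the threshold.
\end{remark}

\begin{remark}[The sample-size threshold]
The order $K_4(d+L)$ in Corollary~\ref{cor:lp} is optimal among conditions stated in terms of $K_4$, $d$ and $\delta$. Let $K\ge6$ and $\delta<1/4$. Let $x$ be standard Gaussian with probability $3/K$ and zero otherwise, so that $K_4=K$. If $n\le K(d+L)/24$, the expected number of nonzero covariates is at most $\max\{d,L\}/4$. When $d\ge L$, there are fewer than $d$ of them with probability at least $3/4$. When $d<L$, there are none with probability at least $e^{-6n/K}\ge\sqrt\delta$. In both cases the covariates fail to span $\R^d$ with probability greater than $\delta$. An isotropic Gaussian prior with variance tending to infinity then rules out every finite error bound, even without noise. This is the rank obstruction of \citet[Lemma~5]{eme}.
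\end{remark}

Finally, the input $p$ cannot be dispensed with. An estimator that adapts in $L_2$, with a constant independent of the design, cannot also adapt in a stronger norm.

\begin{proposition}[No simultaneous adaptation]\label{prop:adapt}
Let $\alpha\in(1,2)$, $p\in(2,q]$, $\delta\in(0,1/16)$ and $B\ge1$. There is a two-point design on $\R$ such that, for all large $n$, no estimator has both of the following guarantees at confidence $1-\delta$ for every $\sigma>0$ and every $\theta^*$:
\begin{enumerate}
\item[(i)] $L_2$ error at most $B\sigma(L/n)^{1/2}$ whenever $\E[\varepsilon\mid x]=0$ and $\E[\varepsilon^2\mid x]\le\sigma^2$;
\item[(ii)] $L_p$ error at most $B\sigma(L/n)^{1/q}$ whenever $\E[\varepsilon\mid x]=0$ and $\E[|\varepsilon|^\alpha\mid x]\le\sigma^\alpha$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:adapt}.

\section{Conclusion}

Under a conditional $\alpha$-moment, linear regression has minimax rate $(d+\log(1/\delta))/n$ in the truncated $q$-th power loss, for every nondegenerate design. Conditions on the covariates are needed only to convert this loss into a norm. The conversion gives the known $L_2$ rate under weaker conditions, the same rate in stronger norms, and faster rates for heavy-tailed designs. We do not know for which designs the bounds with $p>2$ can be attained in polynomial time, or whether the factor $p\log p$ in \eqref{eq:m} is necessary.

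\begin{thebibliography}{99}\small

\bibitem[Adomaityte et al.(2023)]{adls} U.~Adomaityte, L.~Defilippis, B.~Loureiro and G.~Sicuro. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. arXiv:2309.16476, 2023.

\bibitem[Audibert and Catoni(2011)]{ac} J.-Y.~Audibert and O.~Catoni. Robust linear least squares regression. \emph{Ann. Statist.}, 2011.

\bibitem[Baraud(2021)]{baraud} Y.~Baraud. Tests and estimation strategies associated to some loss functions. \emph{Probab. Theory Related Fields}, 2021.

\bibitem[Birg\'e(1983)]{birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 1983.

\bibitem[Bousquet(2002)]{bousquet} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 2002.

\bibitem[Catoni(2012)]{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.

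\bibitem[Cherapanamjeri et al.(2022)]{ctbj} Y.~Cherapanamjeri, N.~Tripuraneni, P.~Bartlett and M.~Jordan. Optimal mean estimation without a variance. \emph{COLT}, 2022.

\bibitem[Clarkson and Shor(1989)]{cs} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 1989.

\bibitem[Cohen et al.(2015)]{clmmps} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.

\bibitem[Cohen and Peng(2015)]{cp} M.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.

\bibitem[Davis et al.(1992)]{dkl} R.~Davis, K.~Knight and J.~Liu. M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.}, 1992.

\bibitem[Devroye et al.(2016)]{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 2016.

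\bibitem[Dudley(1978)]{dudley} R.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 1978.

\bibitem[El Hanchi et al.(2024)]{eme} A.~El Hanchi, C.~Maddison and M.~Erdogdu. Minimax linear regression under the quantile risk. \emph{COLT}, 2024.

\bibitem[Karger(1993)]{karger} D.~Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. \emph{SODA}, 1993.

\bibitem[Kent and Tyler(1991)]{kt} J.~Kent and D.~Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, 1991.

\bibitem[Khanna et al.(2024)]{kps} S.~Khanna, A.~Putterman and M.~Sudan. Code sparsification and its applications. \emph{SODA}, 2024.

\bibitem[Le Cam(1973)]{lecam} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1973.

\bibitem[Lecu\'e and Lerasle(2020)]{ll} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.}, 2020.

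\bibitem[Lewis(1978)]{lewis} D.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.

\bibitem[Li and Neykov(2026)]{lineykov} Y.~Li and M.~Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

\bibitem[Lugosi and Mendelson(2019)]{lm-mean} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.

\bibitem[Lugosi and Mendelson(2020)]{lm-tour} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 2020.

\bibitem[Maronna and Yohai(1993)]{my} R.~Maronna and V.~Yohai. Bias-robust estimates of regression based on projections. \emph{Ann. Statist.}, 1993.

\bibitem[Mourtada et al.(2022)]{mvz} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Distribution-free robust linear regression. \emph{Math. Stat. Learn.}, 2022.

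\bibitem[Oliveira and Resende(2023)]{or} R.~Oliveira and L.~Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, 2023.

\bibitem[Pajor(1985)]{pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.

\bibitem[Rousseeuw and Hubert(1999)]{rh} P.~Rousseeuw and M.~Hubert. Regression depth. \emph{J. Amer. Statist. Assoc.}, 1999.

\bibitem[Sun et al.(2020)]{sun} Q.~Sun, W.-X.~Zhou and J.~Fan. Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.}, 2020.

\bibitem[Tajdini et al.(2026)]{tlsj} A.~Tajdini, J.~C.~H.~Lee, J.~Scarlett and K.~Jamieson. Optimal linear regression without a variance. arXiv:2611.27983, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:count} (Counting Clipped Sets)}\label{app:count}

Write $\Phi(v)=\sum_i\phi(x_i^\top v)$ and $T(v)=\{i:|x_i^\top v|\ge1\}$, so that $|T(v)|\le\Phi(v)$. We first record some properties of regularized Lewis weights. We then treat the case $\Phi(v)\le3d$, and finally reduce the general case to it.

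\subsection{Regularized Lewis Weights}

Fix $\lambda>0$. For $A\subseteq[N]$, let $Q_A$ maximize
\[
\log\det Q-\lambda\tr Q-\frac2p\sum_{i\in A}(x_i^\top Qx_i)^{p/2}
\]
over positive definite $Q$. The objective is strictly concave and tends to $-\infty$ at the boundary of the cone and at infinity. So $Q_A$ exists, is unique, and satisfies
\begin{equation}\label{eq:lewis}
Q_A^{-1}=\lambda I+\sum_{i\in A}(x_i^\top Q_Ax_i)^{p/2-1}x_ix_i^\top.
\end{equation}
For every $i\in[N]$, whether or not it lies in $A$, put $w_i(A)=(x_i^\top Q_Ax_i)^{p/2}$.

\begin{lemma}\label{lem:lewis}
For every $A\subseteq[N]$ and $v\in\R^d$,
\begin{align}
v^\top Q_A^{-1}v&\le\lambda\|v\|_2^2+d^{1-2/p}\Big(\sum_{i\in A}|x_i^\top v|^p\Big)^{2/p},\label{eq:lewis-norm}\\
\sum_{i\in A}\min\{1,w_i(A\setminus\{i\})\}&\le pd.\label{eq:loo}
\end{align}
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:lewis} by $Q_A$ and taking traces gives $\sum_{i\in A}w_i(A)\le d$. By \eqref{eq:lewis} again,
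\[
v^\top Q_A^{-1}v=\lambda\|v\|_2^2+\sum_{i\in A}w_i(A)^{1-2/p}(x_i^\top v)^2.
\]
H\"older's inequality now gives \eqref{eq:lewis-norm}.

For \eqref{eq:loo}, fix $i\in A$, and write $w=w_i(A)$ and $w'=w_i(A\setminus\{i\})$. It suffices to show that $\min\{1,w'\}\le pw$. We may assume that $w<1/p$ and $w'>w$. Let $Q=Q_A$ and $Q'=Q_{A\setminus\{i\}}$, and let $\rho=x_i^\top Q'x_i/x_i^\top Qx_i>1$. The function
\[
F(Q)=\lambda\tr Q+\frac2p\sum_{j\in A\setminus\{i\}}(x_j^\top Qx_j)^{p/2}
\]
is convex. By \eqref{eq:lewis}, $Q'^{-1}=\nabla F(Q')$ and $Q^{-1}=\nabla F(Q)+(x_i^\top Qx_i)^{p/2-1}x_ix_i^\top$. Monotonicity of $\nabla F$ gives
\[
\tr\big[(Q^{-1}-Q'^{-1})(Q'-Q)\big]\le(x_i^\top Qx_i)^{p/2-1}\,x_i^\top(Q'-Q)x_i=w(\rho-1).
\]
The left side equals $\sum_j(\mu_j-1)^2/\mu_j$, where the $\mu_j$ are the eigenvalues of $Q^{-1/2}Q'Q^{-1/2}$. The largest is at least $\rho$, so the left side is at least $(\rho-1)^2/\rho$. Hence $1/\rho\ge1-w$, and
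\[
w/w'=\rho^{-p/2}\ge(1-w)^{p/2}\ge1-pw/2\ge1/2.
\]
Thus $w'\le2w\le pw$.
\end{proof}

\subsection{The Case $\Phi(v)\le3d$}

\begin{lemma}\label{lem:base}
The family $\mathcal T=\{T(v):\Phi(v)\le3d\}$ has at most $e^{20pd}$ members.
\end{lemma}

\begin{proof}
We construct a random set $\mathbf T\subseteq[N]$ with $\Pr(\mathbf T=T)\ge e^{-20pd}$ for every $T\in\mathcal T$. Summing over $T$ then proves the lemma.

For each $T\in\mathcal T$, choose $v_T$ with $T(v_T)=T$ and $\Phi(v_T)\le3d$. The family is finite, so we can fix $\lambda>0$ with $\lambda N\|v_T\|_2^2\le1$ for all $T$.

\emph{Construction.}
Give the indices independent levels $\ell_i\in\{0,1,\dots\}$ with $\Pr(\ell_i\ge j)=e^{-pj}$. Visit the nonempty levels in decreasing order. At level $j$, let $A$ be the set of indices of higher level that were not put in $\mathbf T$. Draw a fresh $W\sim\mathcal N(0,Q_A/p)$. Put each index $i$ of level $j$ in $\mathbf T$, independently, with probability $c_j\phi(x_i^\top W)$, where $c_j=e^{-2p-j}$.

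\emph{The probability of a given set.}
Fix $T\in\mathcal T$ and $v=v_T$. Let $A_j=\{i\notin T:\ell_i>j\}$. Given the levels $\ell$, let $W_j\sim\mathcal N(0,Q_{A_j}/p)$. Then $\Pr(\mathbf T=T\mid\ell)=\prod_j\E[F_j(W_j)\mid\ell]$, where the product is over the nonempty levels and
\[
F_j(W)=\prod_{i\in T:\,\ell_i=j}c_j\phi(x_i^\top W)\prod_{i\notin T:\,\ell_i=j}\big(1-c_j\phi(x_i^\top W)\big).
\]
For probability measures $P_0,P_1$ and $F\ge0$, Jensen's inequality gives
\[
-\log\E_{P_0}F\le\KL(P_1\|P_0)-\E_{P_1}\log F.
\]
Apply this at each level, with $P_0$ the law of $W_j$ and $P_1$ the law of $v+W_j$. Then average over $\ell$, using Jensen's inequality once more. With $G_i=x_i^\top W_{\ell_i}$, we obtain $-\log\Pr(\mathbf T=T)\le E_1+E_2+E_3$, where
\begin{align*}
E_1&=\frac p2\,\E\sum_{j\text{ nonempty}}v^\top Q_{A_j}^{-1}v,\\
E_2&=\sum_{i\in T}\E\log\frac1{c_{\ell_i}\phi(x_i^\top v+G_i)},\\
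E_3&=\sum_{i\notin T}\E\log\frac1{1-c_{\ell_i}\phi(x_i^\top v+G_i)}.
\end{align*}

\emph{Bound on $E_1$.}
For $i\notin T$ we have $|x_i^\top v|^p=\phi(x_i^\top v)$. Hence $\E\sum_{i\in A_j}|x_i^\top v|^p\le3de^{-p(j+1)}$. There are at most $N$ nonempty levels. By \eqref{eq:lewis-norm} and the concavity of $u\mapsto u^{2/p}$,
\[
E_1\le\frac p2\Big(1+3d\sum_{j\ge0}e^{-2(j+1)}\Big)\le pd.
\]

\emph{Bound on $E_2$.}
Let $i\in T$. Given $\ell$, the variable $U=x_i^\top v+G_i$ is Gaussian with a mean of absolute value at least $1$. A symmetric unimodal density is at most $1$ at distance $1/2$ or more from its center. So the density of $U$ is at most $1$ on $[-1/2,1/2]$, and
\[
\E\log\frac1{\min\{|U|,1\}}\le\log2+\int_{-1/2}^{1/2}\log\frac1{2|u|}\,du\le2.
\]
Also $\E\log(1/c_{\ell_i})=2p+\E\ell_i\le3p$. Therefore $E_2\le5p|T|\le15pd$.

\emph{Bound on $E_3$.}
We use $-\log(1-u)\le2u$ on $[0,1/2]$, the inequality $\phi(u+u')\le2^{p-1}(\phi(u)+\phi(u'))$, and $2^pc_j\le e^{-p-j}$. A standard Gaussian $Z$ has $\E|Z|^p\le p^{p/2}$, so $\E[\phi(G_i)\mid\ell]\le\min\{1,w_i(A_{\ell_i})\}$. These facts give
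\[
E_3\le3de^{-p}+\sum_{j\ge0}e^{-p-j}\sum_{i\notin T}\E\big[\mathbf 1\{\ell_i=j\}\min\{1,w_i(A_j)\}\big].
\]
When $\ell_i=j$, the set $A_j$ equals $A_j\setminus\{i\}$, and the latter set is independent of $\ell_i$. Moreover, $\Pr(\ell_i=j)\le e^p\Pr(\ell_i>j)$. The inner sum is therefore at most
\[
e^p\sum_{i\notin T}\E\big[\mathbf 1\{\ell_i>j\}\min\{1,w_i(A_j\setminus\{i\})\}\big]
=e^p\,\E\sum_{i\in A_j}\min\{1,w_i(A_j\setminus\{i\})\}\le e^ppd,
\]
by \eqref{eq:loo}. Hence $E_3\le d+pd\sum_{j\ge0}e^{-j}\le3pd$. The three bounds sum to less than $20pd$.
\end{proof}

\subsection{The General Case}

Let $\mathcal T^+=\{T^+(v):\Phi(v)\le s\}$, and let $\mathcal I$ be the family of subsets of $[N]$ that it shatters. The lemma of \citet{pajor} states that a set family has at most as many members as it has shattered sets. Thus $|\mathcal T^+|\le|\mathcal I|$.

Every $I\in\mathcal I$ indexes linearly independent vectors, so $|I|\le d$. To see this, suppose that $\sum_{i\in I}b_ix_i=0$. After changing sign, we may assume that $\sum_ib_i\ge0$. Choose $v$ with $T^+(v)\cap I=\{i:b_i>0\}$. Each term $b_i(x_i^\top v-1)$ is nonnegative, and it is positive if $b_i<0$. These terms sum to $-\sum_ib_i\le0$. Hence no $b_i$ is negative and $\sum_ib_i=0$, which gives $b=0$.

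Form $J\subseteq[N]$ by keeping each index independently with probability $d/s$. Call $I$ \emph{visible} if $I\subseteq T(v)\cap J$ for some $v$ with $\sum_{i\in J}\phi(x_i^\top v)\le3d$. By Lemma~\ref{lem:base}, applied to the points in $J$, at most $2^{3d}e^{20pd}$ sets are visible.

Fix $I\in\mathcal I$, and choose $v$ with $I\subseteq T^+(v)$ and $\Phi(v)\le s$. We have $\Pr(I\subseteq J)\ge(d/s)^d$. Independently, Markov's inequality gives $\sum_{i\in J\setminus I}\phi(x_i^\top v)\le2d$ with probability at least $1/2$. When both events occur, $I$ is visible. Taking expectations,
\[
|\mathcal T^+|\le|\mathcal I|\le2(s/d)^d\,2^{3d}e^{20pd}\le e^{22pd}(s/d)^d.
\]
This proves Lemma~\ref{lem:count}. \qed

\section{Proof of Lemma~\ref{lem:entropy} (Local Entropy)}\label{app:entropy}

Let the functions be $f_j(x)=\clip(x^\top v_j)$ for $j\in[M]$. We may assume that $\log M\ge d$, so $M\ge3$. Put $s=24(2/\eta)^p\log M$. Let $x_1,\dots,x_N$ be the points, with multiplicity, of a Poisson process with intensity $(s/r^p)\mu$.

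Let $Y$ be the sum of a $[0,1]$-valued function over these points. The Chernoff bounds give $\Pr(Y\ge2u)\le e^{-u/3}$ if $\E Y\le u$, and $\Pr(Y\le u/2)\le e^{-u/8}$ if $\E Y\ge u$. Apply the first to $|f_j|^p$ with $u=s$. Apply the second to $|(f_j-f_k)/2|^p$ with $u=s(\eta/2)^p=24\log M$. The total failure probability is at most $M\cdot M^{-8}+M^2\cdot M^{-3}<1$. Hence there is a realization with
\[
\sum_i|f_j(x_i)|^p\le2s,\qquad
\sum_i|f_j(x_i)-f_k(x_i)|^p\ge\frac{\eta^ps}2\ge\Big(\frac\eta2\Big)^p2s\quad(j\ne k).
\]

Group the indices $j$ according to the pair $(T^+(v_j),T^+(-v_j))$. By Lemma~\ref{lem:count}, there are at most $e^{44pd}(2s/d)^{2d}$ groups. Within a group, the vectors $(f_j(x_i))_i$ agree on the clipped coordinates. On the remaining coordinates, they lie in a common subspace of dimension at most $d$. There they have $\ell_p$ norms at most $(2s)^{1/p}$ and pairwise distances at least $(\eta/2)(2s)^{1/p}$. Comparing volumes, a group has at most $(1+4/\eta)^d$ members.

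With $H=(\log M)/d\ge1$, we conclude that
\[
H\le44p+2\log(48H)+2p\log(2/\eta)+\log(5/\eta).
\]
Since $2\log(48H)\le H/2+C$, this gives $H\le Cp\log(2/\eta)$. \qed

\section{Proof of Lemma~\ref{lem:dev} (Uniform Deviation)}\label{app:dev}

All quantities are continuous in $v$, so suprema may be taken over a countable dense subset of $\mathcal B$. Let $Z_h$ be the supremum in the statement, and put
\[
D=dp\log p,\qquad Y=\sup_{v\in\mathcal B}\sum_i|f_{v,i}|^p,\qquad r=Y^{1/p}.
\]

Condition on the data. On $[-1,1]$, both choices of $h$ satisfy $|h(u)|\le|u|^{p/2}$ and $|h'(u)|\le p|u|^{p/2-1}$. Let $f,g\in[-1,1]^n$ have $\ell_p$ norms at most $r$, and apply $h$ coordinatewise. Integrating along the segment from $f$ to $g$ and using H\"older's inequality, we get
\[
\|h(f)-h(g)\|_2\le p\,r^{p/2-1}\|f-g\|_p,\qquad\|h(f)\|_2\le\sqrt Y.
\]
Suppose that $Y>0$, and apply Lemma~\ref{lem:entropy} with $\mu=\sum_ia_i^p\delta_{x_i}$ and precision $\eta/p$. For each $\eta\in(0,1]$, the set $\{(h(f_{v,i}))_i:v\in\mathcal B\}$ then has a Euclidean cover of radius $\eta\sqrt Y$ and log-cardinality at most $Cpd\log(2p/\eta)$. For independent random signs $\epsilon_i$, Dudley's entropy integral gives
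\[
\E_\epsilon\sup_{v\in\mathcal B}\Big|\sum_i\epsilon_ih(f_{v,i})\Big|
\le C\sqrt Y\int_0^1\sqrt{pd\log(2p/\eta)}\,d\eta\le C\sqrt{DY}.
\]
This bound is trivial if $Y=0$. By symmetrization and Jensen's inequality, $\E Z_h\le C\sqrt{D\,\E Y}$.

Since $Y\le5m+Z_\phi$ and $Y\le n$, we have $\E Y\le5m+C\sqrt{D\,\E Y}<\infty$. Thus $\E Y\le10m+CD\le Cm$, and $\E Z_h\le C\sqrt{Dm}$ for both choices of $h$.

We finish with Talagrand's inequality in the form of \citet{bousquet}. Consider a countable class of functions bounded by $1$, each with variance at most $V/n$. The supremum $Z$ of the absolute centered sums satisfies $Z\le C(\E Z+\sqrt{Vu}+u)$ with probability at least $1-e^{-u}$. Here $n\E h(f_v)^2\le n\E|f_v|^p\le5m$. Taking $V=5m$ and $u=\log(3/\delta)$ gives
\[
Z_h\le C\big(\sqrt{Dm}+\sqrt{mu}+u\big).
\]
By \eqref{eq:m}, this is at most $m/4$ when $A_0$ is large enough. \qed

\section{Proofs of Corollaries}\label{app:cor}

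Write $\gamma=m/n$ and $\Delta=\widehat\theta-\theta^*$. We have $m\le2A_0p\log p\,(d+L)$. If $p\le q$, then $(p\log p)^{1/q}\le2$, and so
\begin{equation}\label{eq:gamma}
\gamma^{1/q}\le C\big((d+L)/n\big)^{1/q}.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:lp} (Untruncated Norms)}

On the span of the support of $x$, the map $v\mapsto\|x^\top v\|_{L_p}$ is a norm. Hence there is a finite $K$ such that, almost surely, $|x^\top v|^p\le K\|x\|_2^p\,\E|x^\top v|^p$ for all $v$. Integrability of $\|x\|_2^p$ gives $\eta_p>0$. If $K_4<\infty$, the Cauchy--Schwarz inequality gives
\[
\E[(x^\top v)^2\mathbf 1\{x\in A\}]\le\sqrt{K_4\Pr(x\in A)}\,\|v\|_\Sigma^2,
\]
so $\eta_2\ge1/(4K_4)$.

On the event \eqref{eq:main}, the set $A=\{x:|x^\top\Delta|>\tau\}$ has probability at most $5\gamma<\eta_p$. Therefore
\[
\E_x|x^\top\Delta|^p\le2\,\E_x\big[|x^\top\Delta|^p\mathbf 1\{x\notin A\}\big]\le10\gamma\tau^p.
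\]
Since $\tau\gamma^{1/p}=200\sigma\gamma^{1/q}$ and $200\sqrt{10}\le640$, the claim follows from \eqref{eq:gamma}. \qed

\subsection{Proof of Corollary~\ref{cor:pred} (Distribution-Free Prediction)}

Jensen's inequality gives $|x^\top\theta^*|\le\sigma$ almost surely. If $n<20m$, then $\widehat h=0$, and the error is at most $\sigma\le\sqrt{20}\,\sigma\gamma^{1/q}$. Assume now that $n\ge20m$.

Assumption~\ref{as:model} holds with $2\sigma$ in place of $\sigma$. Condition on a first sample for which \eqref{eq:main} holds, with $\tau=400\sigma\gamma^{1/q-1/p}\ge\sigma$. Then $\Pr_x(|x^\top\widehat\theta|>2\tau)\le5\gamma$. By the Chernoff bound, $\widehat b\le2\tau$ except with probability $e^{-5m/3}$.

Let $b_0=\inf\{b\ge0:\Pr_x(|x^\top\widehat\theta|>b)\le20\gamma\}$. Then $\Pr_x(|x^\top\widehat\theta|\ge b_0)\ge20\gamma$, so $\widehat b\ge b_0$ except with probability $e^{-5m/2}$. These two failure probabilities sum to at most $\delta$.

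When $b_0\le\widehat b\le2\tau$, the prediction is clipped on a set of probability at most $20\gamma$. Also $|\widehat h(x)-x^\top\theta^*|\le3\tau$ almost surely. Where no clipping occurs, the error equals $|x^\top\Delta|$ and is thus at most $3\min\{|x^\top\Delta|,\tau\}$. Hence
\[
\E_x|\widehat h(x)-x^\top\theta^*|^p\le(3\tau)^p(20\gamma+5\gamma).
\]
Take $p$-th roots and use \eqref{eq:gamma}. \qed

\subsection{Proof of Corollary~\ref{cor:tails} (Heavy-Tailed Covariates)}

With $p=q$, we have $\tau=200\sigma$. On the event \eqref{eq:main}, $\Pr_x(|x^\top\Delta|>\tau)\le5\gamma<c_0$. If $\Delta\ne0$, the lower tail bound at $u=1$ forces $\|\Delta\|\le\tau$. Applying it at $u=\tau/\|\Delta\|$ then gives $\|\Delta\|\le200\sigma(5\gamma/c_0)^{1/\kappa}$.

For the lower bound, \eqref{eq:nondeg} holds because $\Pr(x^\top v\ne0)\ge c_0$. We may assume that $C_0\ge1$, so that the upper tail bound holds for all $u>0$. Then
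\[
\E\min\{|x^\top v|/\sigma,1\}^q=\int_0^1qu^{q-1}\Pr(|x^\top v|>\sigma u)\,du\le\frac{C_0q}{q-\kappa}\Big(\frac{\|v\|}{\sigma}\Big)^\kappa.
\]
The claim follows from Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

By rescaling, assume that $\sigma=1$. Write $\rho(v)=\E\min\{|x^\top v|,1\}^q$, and note that $\rho^{1/q}$ is subadditive. Let $\pi(z)=\min\{1,|2z|^q\}$.

Define $P_\theta$ as follows. Draw $x\sim P_X$, set $z=x^\top\theta$, and toss a coin with heads probability $\pi(z)$. On heads, set $y=z/\pi(z)$, with the convention $0/0=0$. On tails, set $y=0$. Then $\E[y\mid x]=z$. If $\pi(z)\in\{0,1\}$, the noise vanishes. Otherwise $|z|<1/2$ and $\E[|y|^\alpha\mid x]^{1/\alpha}=|z|\pi(z)^{-1/q}=1/2$. In all cases, Assumption~\ref{as:model} holds with $\nu=1$.

We prove a lower bound of order $L/n$ for all $d$, and one of order $d/n$ for $d$ above an absolute constant $d_0$. Since $L>1$, these two bounds imply the theorem.

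\paragraph{The confidence term.}
By \eqref{eq:nondeg} and continuity along a ray, there is $\theta$ with $\E\pi(x^\top\theta)=L/(4n)\le1/4$. Then $\rho(\theta)\ge2^{-q}L/(4n)$. Considering the event that all responses vanish, we get
\[
1-\mathrm{TV}(P_0^{\otimes n},P_\theta^{\otimes n})=\Big(1-\frac L{4n}\Big)^n\ge\sqrt\delta>2\delta.
\]
For every sample, at least one of $\rho(\widehat\theta)$ and $\rho(\widehat\theta-\theta)$ is at least $2^{-q}\rho(\theta)$. So under one of the two laws, the loss is at least $4^{-q}L/(4n)$ with probability greater than $\delta$.

\paragraph{A prior fitted to the design.}
Let $b\in(0,e^{-2}]$ be chosen later, depending only on $\alpha$. For a positive definite $Q$, define
\[
s(x)=(x^\top Qx)^{1/2},\qquad u(x)=Q^{1/2}x/s(x),\qquad\omega(x)=\min\{s(x),1\}^q,
\]
with $u(0)=0$. We claim that $Q$ can be chosen so that
\begin{equation}\label{eq:iso}
\E[\omega\,uu^\top]=\frac bnI,\qquad\text{and hence}\qquad\E\omega=\frac{bd}n.
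\end{equation}
The argument follows existence proofs for M-estimates of scatter \citep{kt}. Define $G$ on $[0,\infty)$ by $G(0)=0$ and $aG'(a)=\min\{a,1\}^{q/2}$, and let
\[
J(Q)=\E\big[G(x^\top Qx)-G(\|x\|_2^2)\big]-\frac bn\log\det Q.
\]
Since $0\le aG'(a)\le1$, the integrand and its gradient in $Q$ are bounded in $x$, locally uniformly in $Q$. Thus $J$ is finite and differentiable, and $\nabla J(Q)=0$ is equivalent to \eqref{eq:iso}. It remains to show that $J$ has a minimizer.

For $c\in(0,1)$, consider the unit vectors $e$ with $\Pr(|x^\top e|>c,\ \|x\|_2<1/c)>d/n$. They form an open set, by Fatou's lemma. By \eqref{eq:nondeg}, these sets increase to the whole sphere as $c\downarrow0$. By compactness, a single $c$ works for every $e$.

Put $k_+=\max\{\log\lambda_{\max}(Q),0\}$ and $k_-=\max\{-\log\lambda_{\min}(Q),0\}$, and let $e$ be a top eigenvector of $Q$. We have $G(a)\ge\max\{\log a,0\}$. So on the event $\{|x^\top e|>c,\ \|x\|_2<1/c\}$, the integrand is at least $k_+-K$, where $K=2\log(1/c)+G(c^{-2})$. For every $x$, it is at least $-\min\{G(\|x\|_2^2),k_-\}$. Also $\log\det Q\le dk_+-k_-$. Therefore
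\[
J(Q)\ge\frac{(1-b)d}{n}k_++\frac bnk_--\E\min\{G(\|x\|_2^2),k_-\}-K.
\]
The expectation is $o(k_-)$ as $k_-\to\infty$, by dominated convergence. Hence $J(Q)\to\infty$ as $k_++k_-\to\infty$, and a minimizer exists.

\paragraph{A reference experiment.}
Let $\theta=Q^{1/2}g$ with $g\sim\mathcal N(0,I)$, and draw $n$ samples from $P_\theta$. Let $H\subseteq[n]$ be the set of samples whose coin shows heads. The data, and hence $\widehat\theta$, are a function of
\begin{equation}\label{eq:genie}
(x_i)_{i\le n},\qquad H,\qquad(x_i^\top\theta)_{i\in H}.
\end{equation}
Let $\mathbb P$ be the joint law of $(g,(x_i)_i,H)$. Let $\mathbb Q$ be the law obtained when coin $i$ has heads probability $\omega(x_i)/2$ instead. Under $\mathbb Q$, the vector $g$ is independent of $((x_i)_i,H)$.

We have $\pi(x^\top\theta)\le\omega(x)\max\{1,|2u(x)^\top g|^q\}$. Bounding the divergence between two coins by their $\chi^2$ divergence gives
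\begin{equation}\label{eq:kl}
\KL(\mathbb P\|\mathbb Q)\le n\,\E\Big[\frac{4\pi(x^\top\theta)^2}{\omega(x)}+\omega(x)\Big]\le C_\alpha\,n\E\omega=C_\alpha bd.
\end{equation}
Here $x=0$ contributes nothing, and $C_\alpha=5+4^{q+1}\E|Z|^{2q}$ for a standard Gaussian $Z$.

\paragraph{The loss in the reference experiment.}
Under $\mathbb Q$, the size $|H|$ is binomial with mean $bd/2$. Hence $\mathbb Q(|H|>d/2)\le(eb)^{d/2}\le e^{-d/2}$.

Condition on \eqref{eq:genie}, with $|H|\le d/2$. Then $g-Q^{-1/2}\widehat\theta$ has the law of $a+\Pi g'$. Here $a$ is fixed, $g'$ is standard Gaussian, and $\Pi$ is an orthogonal projection of rank at least $d/2$. Let $\mu$ be the law of $u(x)$ when $P_X$ is reweighted by $\omega/\E\omega$. By \eqref{eq:iso}, $\E_\mu[uu^\top]=I/d$. Using $\min\{s|z|,1\}\ge\min\{s,1\}\min\{|z|,1\}$ and Jensen's inequality,
\[
\rho(\widehat\theta-\theta)\ge\frac{bd}nF(g')^q,\qquad\text{where}\quad F(g')=\E_\mu\min\{|u^\top(a+\Pi g')|,1\}.
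\]
Since $\E_\mu\|\Pi u\|_2^2\ge1/2$ and $\|u\|_2=1$, we have $\mu(\|\Pi u\|_2\ge1/2)\ge1/3$. For each such $u$, the Gaussian variable $u^\top(a+\Pi g')$ has density at most $1$. Its absolute value, truncated at $1$, therefore has mean at least $\int_0^{1/2}(1-2z)\,dz=1/4$. Hence $\E F(g')\ge1/12$.

By the isotropy of $\mu$, the function $F$ is $d^{-1/2}$-Lipschitz. Gaussian concentration gives $\Pr(F(g')\le1/24)\le e^{-d/1152}$. The event
\[
\mathcal E=\{\rho(\widehat\theta-\theta)<24^{-q}bd/n\}
\]
thus satisfies $\mathbb Q(\mathcal E)\le2e^{-d/1152}$.

\paragraph{The dimension term.}
Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\KL(\mathbb P\|\mathbb Q)+\log2$. By \eqref{eq:kl},
\[
\mathbb P(\mathcal E)\le\frac{C_\alpha bd+\log2}{d/1152-\log2}\le\frac12,
\]
if $b=\min\{e^{-2},1/(4608C_\alpha)\}$ and $d\ge d_0$ for a large enough absolute constant $d_0$. Hence, for some $\theta$, the loss under $P_\theta$ is at least $24^{-q}bd/n$ with probability at least $1/2>\delta$. \qed

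\section{Proof of Proposition~\ref{prop:adapt} (No Simultaneous Adaptation)}\label{app:adapt}

Let $x=A$ with probability $\pi$, and $x=1$ otherwise, where $A=\pi^{-1/4-1/(2p)}>1$. Since $p>2$, we can choose $\pi$ so small that
\begin{equation}\label{eq:choice}
4BA\sqrt\pi<\tfrac12,\qquad\tfrac12A\pi^{1/p}>8B.
\end{equation}
Let $\gamma=L/(16n)$, and take $n$ so large that $a=\gamma/\pi\le1/2$. Under a reference law $P_\circ$, let $y=0$ when $x=1$, and $y=A$ when $x=A$. We modify it in two ways.
\begin{itemize}
\item Under $P_0$, the response at $x=A$ is replaced by $-A(1-a)/a$ with probability $a$. Then $\theta^*=0$, and the conditional variance is at most $A^2\pi/\gamma$. Guarantee (i) bounds the $L_2$ error by $4BA\sqrt\pi$. As $x\ge1$, \eqref{eq:choice} gives $P_0^{\otimes n}(\widehat\theta\ge1/2)\le\delta$.
\item Under $P_1$, the response at $x=1$ is replaced by $1/\gamma$ with probability $\gamma$. Then $\theta^*=1$, and the $\alpha$-moment condition holds with $\sigma=2\gamma^{-1/q}$. Guarantee (ii) bounds the $L_p$ error by $8B$. As $\|x\|_{L_p}\ge A\pi^{1/p}$, \eqref{eq:choice} gives $P_1^{\otimes n}(\widehat\theta<1/2)\le\delta$.
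\end{itemize}
Under $P_\circ^{\otimes n}$, at most $4n\pi$ samples have $x=A$, with probability at least $3/4$. Such an outcome is at least $(1-a)^{4n\pi}\ge e^{-8\gamma n}=\sqrt\delta$ times as likely under $P_0^{\otimes n}$ as under $P_\circ^{\otimes n}$. It is also at least $(1-\gamma)^n\ge\sqrt\delta$ times as likely under $P_1^{\otimes n}$. Hence
\[
2\delta\ge P_0^{\otimes n}(\widehat\theta\ge1/2)+P_1^{\otimes n}(\widehat\theta<1/2)\ge\tfrac34\sqrt\delta,
\]
which is false for $\delta<1/16$. \qed

\section{Existence of the Minimizer in Algorithm~\ref{alg:main}}\label{app:exist}

The function $\Lambda$ is finite and nonnegative. Take a minimizing sequence $(\theta_j)$. After passing to a subsequence, each residual $y_i-x_i^\top\theta_j$ either converges or tends to infinity in absolute value. Let $Z$ be the set of indices at which it converges. Affine subspaces of $\R^Z$ are closed, so some $\theta$ has exactly the limiting residuals on $Z$.

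Fix $v\in\mathcal V$, and pass to a further subsequence along which the optimal set $S$ in \eqref{eq:R} is constant. If $i\notin S$ and $\psi(x_i^\top v)\ne0$, the $i$-th residual stays bounded, so $i\in Z$. All weighted residuals outside $S$ therefore converge to those of $\theta$. The value of $R_m$ at $(\theta,v)$ is then at most $\inf\Lambda$. As $v$ was arbitrary, $\theta$ minimizes $\Lambda$. \qed

\end{document}
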